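# Randomized Insensitive Microaggregation for Every Monotone Loss Measure

Claude

*Autonomous unpublished manuscript*

**Abstract** Microaggregation can reduce the noise needed for differential privacy, provided that the clusters are insensitive to individual records. The original insensitive algorithms pay for this with less homogeneous clusters and with a sensitivity that grows with the number of clusters. We show that randomization avoids both costs, in exchange for leaving some records unserved. For any data domain and any loss measure that is monotone under inclusion, we partition at most $n$ records, possibly omitting some, into clusters of size at least $k$. Adding a record changes the distribution of the clustering of the others only within $(\varepsilon,\delta)$. With probability $1-\delta$, in every subset $T$ of the data, all but
$$K_0=O\big(\varepsilon^{-2}\log(1/\delta)\,(k\log n+\log(1/\delta))\big)$$
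records lie in clusters whose loss is at most that of $T$. There is no approximation factor and no dependence on the domain. For $\delta\le n^{-2}$, $k\ge14$ and $k/\varepsilon\le n^{1/10}$, we prove that $K_0=\Omega(\varepsilon^{-1}k\log n)$ is necessary for some losses. As a consequence, if one cluster can be released accurately with approximate differential privacy, then a whole data set can be released with the record-by-record accuracy of any $K$-anonymous partition, up to a small fraction of mismatches. For a fixed mismatch rate, $K$ exceeds $k/\varepsilon$ only by logarithmic factors. The algorithm takes exponential time.

**Keywords** Privacy-preserving data publishing, Differential privacy, $k$-Anonymity, Microaggregation, Data utility

## 1 Introduction

A $k$-anonymous release of microdata is obtained by forming clusters of at least $k$ similar records and publishing a summary of each, such as a centroid or a generalized record. Much of its utility comes from the freedom to fit the clusters to the data. Differential privacy gives a far stronger guarantee, but it seems to take this freedom away: a clustering fitted to the data may change completely when one record changes.

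Soria-Comas, Domingo-Ferrer, Sánchez and Martínez [16] addressed this conflict with *insensitive microaggregation*. They require that modifying one record change each cluster by at most one record, and they achieve this by cutting the data along total orders fixed in advance. Noise is then added to the centroids. Two difficulties remain.

- All $n/k$ clusters may change together. For a domain of diameter $\Delta$, their sensitivity bound is $(n/k)\Delta/k$, which improves on $\Delta$ only when $k>\sqrt n$.
- Fixed orders ignore the structure of the data, so the clusters can be much less homogeneous than those of ordinary microaggregation. Closing this gap is the first problem left open in [16].

Behind both lies a general question. Releasing many clusters privately is at least as hard as releasing one. Is there any further obstacle to matching the utility of $k$-anonymity, caused by having to find the clusters? The question is not specific to Euclidean data. Losses such as the number of suppressed attributes or the volume of a generalized record are not diameters in any metric.

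### 1.1 Contribution and plan of this paper

We answer the question for every *monotone* loss, meaning that removing records from a cluster never increases its loss. We replace the total orders on records by a total order on *clusters*, and the deterministic notion of insensitivity by a probabilistic one.

Section 2 gives related work and background. Section 3 presents the algorithm and our main result, Theorem 1. An added record joins at most one cluster, and the distribution of the clustering of all other records barely changes. Moreover, compared with any partition into clusters of size at least $K$, at most a fraction $K_0/K$ of the records are omitted or placed in a cluster of greater loss, with high probability.

Section 4 turns to data release. Theorem 2 converts a private mechanism that is accurate on a single cluster into one that competes with every $K$-anonymous partition. We also treat generalization by boxes, and the sum of squared errors for numerical attributes on a grid.

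Section 5 proves that $K_0$ must be of order at least $\varepsilon^{-1}k\log n$ for some losses, in the parameter range given in the abstract. Section 6 concludes.

There are three limitations. We obtain approximate differential privacy ($\delta>0$), whereas [16] aims at $\delta=0$. The algorithm is not efficient. Finally, our upper and lower bounds on $K_0$ differ by a factor of order $\varepsilon^{-1}\log(1/\delta)$ when $\log(1/\delta)\le k\log n$.

## 2 Related work and background

### 2.1 Related work

The approach of [16] has been developed in several directions. In [15], attributes are microaggregated separately. In [10], a notion of stable microaggregation is proposed and evaluated experimentally. In [1], microaggregation yields private synthetic data that preserve low-dimensional marginals on average. These works do not bound the loss relative to the best partition of the given data.

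Three lines of work in differential privacy are closer to our result.

- Cohen *et al.* [3] cut slices of noisy size along a sequence of total orders, and show that $\varepsilon$ need not grow with the number of slices. This addresses the first difficulty above, but gives no guarantee on homogeneity.
- FriendlyCore [18] extracts a subset whose distribution, apart from an added record, is almost independent of that record. Our definition of insensitivity adapts this idea to partitions. FriendlyCore extracts one cluster, which must hold a majority of the data, and its notion of homogeneity is pairwise.
- Private greedy covering [9, 7] selects many sets while charging each record only until it is covered. We use the same charging principle. Those algorithms select from a public finite list, and their error grows with the logarithm of its length. Our candidates are subsets of the private data.

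Private location of a small cluster in Euclidean space is studied in [14, 8], and instance-optimal private estimation in Wasserstein distance in [6]. These results rely on the geometry of the domain. To our knowledge, no earlier method gives a stable partition with a homogeneity guarantee for arbitrary monotone losses.

We borrow three further ideas. Repeatedly removing the most cohesive group is used, without privacy, in proportionally fair clustering [2]. Our rule for drawing one cluster is a variant of the random stopping rule of Liu and Talwar [13]. Our lower bound follows the fingerprinting approach to private selection of Steinke and Ullman [17].

### 2.2 Background on $k$-anonymity and microaggregation

Fix a public bound $n\ge2$ on the number of records. A *record* consists of an index in $\{1,\dots,n\}$ and a value in an arbitrary domain. A *data set* is a set of records with distinct indices. Two data sets are *neighbors* if one is obtained by adding a record to the other. We write $S+x$ and $S-x$ for insertion and removal.

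A partition of a data set is *$K$-anonymous* if every cluster has at least $K$ records. Microaggregation replaces each record by a representative of its cluster [4].

**Definition 1 (Monotone loss)** A monotone loss assigns a number $\ell(S)\in[0,\infty)$ to every data set $S$, with $\ell(\emptyset)=0$ and $\ell(S)\le\ell(T)$ whenever $S\subseteq T$.

Examples include the diameter or radius under any dissimilarity, the volume of the bounding box, the number of non-constant attributes, the height of the least common generalization in a taxonomy, and the dimension of the linear span. The loss of $S$ depends only on the records in $S$.

### 2.3 Background on differential privacy

Two random variables $A$ and $B$ are *$(\varepsilon,\delta)$-close* if
$$\Pr(A\in E)\le e^\varepsilon\Pr(B\in E)+\delta$$
for every event $E$, and likewise with $A$ and $B$ exchanged. A mechanism is *$(\varepsilon,\delta)$-differentially private* if its outputs on neighbors are $(\varepsilon,\delta)$-close. We take $0<\varepsilon\le1$ and $0<\delta\le1/2$ throughout.

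Closeness is preserved by post-processing and by taking mixtures with the same weights. If $A,B$ are $(\varepsilon,\delta)$-close and $B,C$ are $(\varepsilon',\delta')$-close, with $\varepsilon,\varepsilon'\le1$, then
$$A,C\text{ are }\big(\varepsilon+\varepsilon',\,3(\delta+\delta')\big)\text{-close}.\tag{1}$$
In particular, modifying a record, as in [16], costs at most $(2\varepsilon,6\delta)$.

We use the following standard facts [5, 12].

- Privacy parameters add under adaptive composition.
- Adding independent two-sided geometric noise to the counts of a histogram gives $(\varepsilon,0)$-differential privacy, with expected absolute error at most $1/\varepsilon$ per count.
- Two vectors at Euclidean distance at most $\Delta>0$ become $(\varepsilon,\delta)$-close after adding Gaussian noise $N(0,\sigma^2I)$, if $\varepsilon<1$ and $\sigma>\Delta\sqrt{2\ln(1.25/\delta)}/\varepsilon$.
- Running an $(\varepsilon_0,\delta_0)$-differentially private mechanism on a sample that keeps each record independently with probability $p$ gives parameters $\big(\ln(1+p(e^{\varepsilon_0}-1)),\,p\delta_0\big)$.

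## 3 Insensitive microaggregation through an order on clusters

A randomized microaggregation $M$ with minimal cluster size $k\ge2$ maps a data set to a list of disjoint clusters, each with at least $k$ records and possibly with a label. Some records may be left unclustered. The list is an intermediate result and is not published.

**Definition 2 (Randomized insensitive microaggregation)** $M$ is *$(\varepsilon,\delta)$-insensitive* if, for all neighbors $X$ and $X+x$, the list obtained by erasing $x$ from $M(X+x)$ is $(\varepsilon,\delta)$-close to $M(X)$.

Thus an added record may enter one cluster, but even an observer who knows how all other records are clustered can hardly detect it.

### 3.1 Drawing one cluster

Order the subsets of a data set by loss, breaking ties by size and then lexicographically by their indices. Denote this total order by $\prec$. The comparison of two subsets does not depend on the other records. By monotonicity, $S\prec T$ whenever $S\subsetneq T$.

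Fix parameters $0<\lambda\le1$ and $W\ge1$. Given a pool $Y$ of records and a threshold $r\in[0,\infty]$, the *candidates* are the subsets $S\subseteq Y$ with $\ell(S)\le r$. Every subset of a candidate is a candidate. For a candidate $S$, put
$$F_Y^-(S)=W+\sum_{T\prec S}\lambda^{|T|},\qquad F_Y^+(S)=F_Y^-(S)+\lambda^{|S|},$$
and let $F_Y=W+\sum_T\lambda^{|T|}$. Both sums range over candidates. We draw either a candidate or a stop symbol $\bot$, with probabilities
$$\pi_Y(S)=\frac{W}{F_Y^-(S)}-\frac{W}{F_Y^+(S)}=\frac{W\lambda^{|S|}}{F_Y^-(S)F_Y^+(S)},\qquad \pi_Y(\bot)=\frac W{F_Y}.\tag{2}$$
These sum to one by telescoping.

A large $W$ makes every individual candidate unlikely. However, a large homogeneous set has exponentially many subsets, all at least as homogeneous as itself, so the draw is unlikely to pass over all of them.

**Proposition 1** *Every candidate has probability at most $1/W$. For every candidate $T$, the probability of drawing $\bot$ or a candidate later than $T$ is at most $W(1+\lambda)^{-|T|}$.*

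Proof. The first claim follows from (2), since both factors in the denominator are at least $W$. By telescoping, the second probability equals $W/F_Y^+(T)$. No subset of $T$ is later than $T$, so
$$F_Y^+(T)\ge\sum_{S\subseteq T}\lambda^{|S|}=(1+\lambda)^{|T|}.\qquad\square$$

Next we determine the effect of one more record on a draw.

**Proposition 2** *Fix a threshold, a pool $Y$ and an additional record $x$. For each outcome $\omega$ of a draw from $Y$, define $u(\omega)$ and $v(\omega)$ by*
$$\pi_{Y+x}(\omega)=(1-u(\omega))\,\pi_Y(\omega),\qquad \pi_{Y+x}(\omega+x)=v(\omega)\,\pi_Y(\omega),$$
*where $v(\omega)=0$ if $\omega=\bot$ or if $\omega+x$ is not a candidate. Then $0\le u\le2\lambda$ and $0\le v\le\lambda$, and $u$ and $v$ have the same expectation under $\pi_Y$.*

Proof. Let $S\subseteq Y$ be a candidate. Each new candidate $T+x\prec S$ corresponds to an old candidate $T\prec S$, and has $\lambda$ times its weight. Hence
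$$F_Y^\pm(S)\le F_{Y+x}^\pm(S)\le(1+\lambda)F_Y^\pm(S).$$
Likewise $F_Y\le F_{Y+x}\le(1+\lambda)F_Y$. By (2), $0\le u\le1-(1+\lambda)^{-2}\le2\lambda$.

If $S+x$ is a candidate, then $S\prec S+x$. Both $F_{Y+x}^-(S+x)$ and $F_{Y+x}^+(S+x)$ are therefore at least $F_Y^+(S)$. By (2), $v(S)\le\lambda$.

Finally, every outcome of a draw from $Y+x$ has the form $\omega$ or $\omega+x$ for exactly one $\omega$. Summing their probabilities gives $\mathbb E(1-u)+\mathbb Ev=1$. □

The equality of expectations is the key property. On average, a record disturbs a draw only as much as its own chance of being drawn, and once drawn it causes no further disturbance.

### 3.2 The microaggregation algorithm

Algorithm 1 repeats the draw. It takes public thresholds $0\le r_1<\dots<r_J\le\infty$. The basic case is $J=1$ and $r_1=\infty$, which needs no knowledge of the scale of the losses. Finite thresholds provide each cluster with a certified bound on its loss, which we use in Section 4.3 to calibrate noise. Set
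$$R=n+J,\qquad\lambda=\frac{\varepsilon^2}{96\ln(4/\delta)},\qquad W=\frac{4R(n+1)^k}{\delta},\qquad K_0=\left\lceil\frac{\ln(2RW/\delta)}{\ln(1+\lambda)}\right\rceil.$$
Then
$$K_0=O\big(\varepsilon^{-2}\log(1/\delta)\,(k\log n+\log(J/\delta))\big).\tag{3}$$

**Algorithm 1** Randomized insensitive microaggregation

```
let X be the original data set
let k be the minimal cluster size

Y := X;  j := 1
for s = 1 to R do
    if j ≤ J then
        draw ω from Y with threshold r_j, according to (2)
        if ω = ⊥ then
            j := j + 1
        else
            append cluster ω, with label r_j, to the list
            Y := Y \ ω
        end if
    end if
end for
delete from the list the clusters with fewer than k records
return the list
```

**Theorem 1** *For every domain and every monotone loss $\ell$, Algorithm 1 has the following properties on data sets of at most $n$ records.*

*(a) Every returned cluster has at least $k$ records, and its loss is at most its label.*

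*(b) The algorithm is $(\varepsilon,\delta)$-insensitive.*

*(c) For each $X$, with probability at least $1-\delta$, the following holds simultaneously for all $T\subseteq X$ and all $j$ with $\ell(T)\le r_j$. Fewer than $K_0$ records of $T$ fail to belong to a returned cluster with loss at most $\ell(T)$ and label at most $r_j$.*

Proof. Property (a) holds by construction. Call a draw *small* if it is a set of at most $k$ records. There are at most $(n+1)^k$ such sets, so Proposition 1 gives, on any input,
$$\Pr(\text{some draw is small})\le R(n+1)^k/W=\delta/4.\tag{4}$$

*Property (c).* Consider a round in which there is a candidate of size $K_0$, and let $T_0$ be the earliest one. By Proposition 1, the draw is $\bot$ or later than $T_0$ with probability at most $\delta/(2R)$. Hence, with probability at least $1-\delta$, this happens in no round and no draw is small. Assume that this event holds. Every draw then removes a record or advances the threshold, so all thresholds are exhausted within $R$ rounds. No drawn cluster is deleted.

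Let $\ell(T)\le r_j$. Consider a round in which the pool still contains a subset $T'\subseteq T$ of size $K_0$.

- If $T'$ is a candidate, the draw is a cluster no later than $T'$.
- If $T'$ is not a candidate, the current threshold is below $\ell(T')$.

In both cases any cluster drawn has loss at most $\ell(T')\le\ell(T)$. At threshold $r_j$ the first case applies, so the algorithm cannot advance beyond $r_j$ while such a $T'$ remains. Since it eventually does advance, all but fewer than $K_0$ records of $T$ are removed in rounds of this kind. This proves (c).

*Property (b): the likelihood ratio.* Fix neighbors $X$ and $X+x$. The *transcript* of a run is its sequence of draws, including the symbols $\bot$, with $x$ erased. Let $P$ and $Q$ be the distributions of the transcript on $X$ and on $X+x$, respectively. A prefix of the transcript determines the current threshold and the pool apart from $x$. Because subsets of candidates are candidates, every transcript possible under $Q$ is possible under $P$.

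For a transcript, let $u_s$ and $v_s$ be the values given by Proposition 2 for its $s$-th draw. Set $u_s=v_s=0$ in rounds without a draw. Put $a_0=1$ and $a_s=\prod_{q\le s}(1-u_q)$.

Suppose that $x$ is drawn in round $s$. Relative to $P$, the earlier rounds contribute a factor $a_{s-1}$ and round $s$ contributes $v_s$. Later rounds contribute 1, since the two pools then coincide. If $x$ is never drawn, the factor is $a_R$. Summing over these possibilities, the likelihood ratio $\Lambda=Q/P$ is
$$\Lambda=\sum_{s=1}^Ra_{s-1}v_s+a_R=1+\Sigma_v-\Sigma_u,\tag{5}$$
where
$$\Sigma_v=\sum_{s=1}^Ra_{s-1}v_s,\qquad\Sigma_u=\sum_{s=1}^Ra_{s-1}u_s=1-a_R\le1.\tag{6}$$

*Property (b): concentration.* We work under $P$. Write $\xi_s=a_{s-1}u_s$ and $\zeta_s=a_{s-1}v_s$. By Proposition 2, both lie in $[0,2\lambda]$, and they have the same conditional mean $m_s$ given the earlier rounds. Let
$$t=\varepsilon/2,\qquad\theta=t/(12\lambda).$$
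Then $\theta\ge1$ and $e^{-\theta t/2}=\delta/4$. Consider
$$z_s^+=\theta\big(\zeta_s-(1+t/2)\xi_s\big),\qquad z_s^-=\theta\big((1-t/2)\xi_s-\zeta_s\big).$$
Each has absolute value at most 1 and conditional mean $-\theta tm_s/2$. Each is a difference of two nonnegative terms, so its conditional second moment is at most
$$\theta^2\big(1+(1+t/2)^2\big)\,2\lambda m_s\le6\lambda\theta^2m_s=\theta tm_s/2.$$
Since $e^z\le1+z+z^2$ for $|z|\le1$, the conditional means of $e^{z_s^+}$ and $e^{z_s^-}$ are at most 1. Therefore $\mathbb E\exp(\sum_sz_s^\pm)\le1$.

By (5) and (6),
$$\sum_sz_s^+\ge\theta(\Lambda-1-t/2),\qquad\sum_sz_s^-\ge\theta(1-\Lambda-t/2).$$
Using $\max(y,0)\le e^{\theta y}$ for the first bound and Markov's inequality for the second, we obtain
$$\mathbb E\max(\Lambda-1-t,0)\le\delta/4,\qquad P(\Lambda<1-t)\le\delta/4.$$
For every event $E$, it follows that
$$Q(E)\le(1+t)P(E)+\delta/4,\qquad P(E)\le\frac{Q(E)}{1-t}+\delta/4.$$
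Both $1+t$ and $1/(1-t)$ are at most $e^\varepsilon$. The transcripts are thus $(\varepsilon,\delta/4)$-close.

*Property (b): from transcripts to outputs.* Map a transcript to the labeled list of its sets of size at least $k$. On input $X$, this is the output. On input $X+x$, it is the output with $x$ erased, unless $x$ was drawn in a set of size exactly $k$. By (4), the exception has probability at most $\delta/4$. The total additive term is therefore at most $(1+e^\varepsilon)\delta/4\le\delta$ in either direction. □

To read (c) as a comparison with $K$-anonymity, take $J=1$ and $r_1=\infty$, and apply it to each cluster of any $K$-anonymous partition. At most a fraction $K_0/K$ of the records are omitted or receive a cluster of greater loss than in that partition. One run satisfies this for all $K$ and all partitions at once.

A direct implementation enumerates all subsets of the pool. At this generality, polynomial time is impossible unless NP = RP, even without (b). Indeed, let the records be the vertices of a graph, with loss 0 for cliques and 1 for other sets. Take $k=\lceil n^{1/3}\rceil$ and constant $\varepsilon,\delta$. Properties (a) and (c) then distinguish graphs with a clique of size $n^{2/3}$ from graphs with none of size $n^{1/3}$, which is NP-hard [19].

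## 4 Differentially private data sets from single clusters

Insensitivity allows each cluster to be sanitized with a privacy budget that does not depend on the number of clusters. The sanitizer may also rely on the label.

**Proposition 3** *Let $A(C,r)$ be a randomized sanitizer. Suppose that $A(C,r)$ and $A(C-x,r)$ are $(\varepsilon',\delta')$-close, with $\varepsilon'\le1$, whenever $x\in C$, $|C|\ge k$ and $\ell(C)\le r$. Then applying $A$ independently to every labeled cluster returned by Algorithm 1 is $(\varepsilon+\varepsilon',3(\delta+\delta'))$-differentially private.*

Proof. Consider an intermediate experiment that clusters $X+x$ and erases $x$ before sanitizing. Given the clustering, it differs from the release on $X+x$ in at most one call to $A$. By Theorem 1(a), the two are $(\varepsilon',\delta')$-close. By Theorem 1(b) and post-processing, the intermediate experiment is $(\varepsilon,\delta)$-close to the release on $X$. Now apply (1). □

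### 4.1 A general reduction

Let $\mathcal V$ be a countable set of publishable values, such as centroids of finite precision or generalized records. Let $\rho(x,y)\in[0,\infty]$ be the distortion incurred by representing record $x$ by $y\in\mathcal V$. We assume nothing about $\rho$.

A released data set is a finite multiset $V$ of values. Given a tolerance $t_x<\infty$ for each $x\in X$, let $m$ be the size of a largest matching between $X$ and $V$ that uses only pairs with $\rho(x,y)\le t_x$. The *mismatch* is $|X|+|V|-2m$. It counts both the original records left without a representative and the spurious released ones.

**Definition 3 (Competitive and accurate mechanisms)** A mechanism is *$(K,\alpha)$-competitive* if, for every data set $X$ and every $K$-anonymous partition of $X$, its expected mismatch is at most $\alpha|X|$ when $t_x$ is the loss of the cluster containing $x$. It is *$(K,\alpha)$-accurate* if this is required only for partitions consisting of a single cluster.

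An accurate mechanism only has to meet the tolerance $\ell(X)$ of the whole data set. A competitive mechanism must adapt to all of its local structure. Every competitive mechanism is accurate by definition. The next theorem gives a converse.

**Theorem 2** *Let $\ell$ be any monotone loss and $\rho$ any distortion, and let $\delta\le\beta\le1$. Suppose that some $(1,\delta)$-differentially private mechanism $A$ is $(k,\beta)$-accurate. Then, for every $0<\varepsilon\le1$, there is an $(\varepsilon,\delta)$-differentially private mechanism that is $(K,60\beta)$-competitive, where*
$$K=O\big(\varepsilon^{-1}\beta^{-2}\log(1/\delta)\,(k\log n+\log(1/\delta))\big).$$

Proof. Let $M_1$ run Algorithm 1 with parameters $(1,\delta)$, $J=1$ and $r_1=\infty$, apply $A$ to every cluster, and return the union of the resulting multisets. By Proposition 3, $M_1$ is $(2,6\delta)$-differentially private. With the corresponding $K_0$, put
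$$p=\beta\varepsilon/14,\qquad K=\lceil K_0/(p\beta)\rceil.$$
The mechanism has three steps.

1. Keep each record independently with probability $p$, and run $M_1$ on the sample to obtain $V_0$.
2. Assign every record of $X$ to a value in $V_0$ of least distortion, breaking ties in a fixed order.
3. Add geometric noise with privacy parameter $\varepsilon/2$ to the count of each distinct value of $V_0$. Release each value with its noisy multiplicity, replacing negative counts by zero.

If $V_0$ is empty, the release is empty.

Step 1 has privacy parameters at most $(7p,6p\delta)$, which are at most $(\varepsilon/2,\delta)$. Given $V_0$, the remaining steps release a noisy histogram. The mechanism is therefore $(\varepsilon,\delta)$-differentially private.

Fix a $K$-anonymous partition and its tolerances. Call $x$ *uncovered* if no $y\in V_0$ has $\rho(x,y)\le t_x$. Let $q_x$ be the probability of this event given that $x$ is sampled.

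A sampled record $x$ is covered if it lies in a returned cluster $C$ with $\ell(C)\le t_x$ and is matched in $A(C)$ with tolerance $\ell(C)$. Apply Theorem 1(c) to the sampled part of each of the at most $|X|/K$ clusters of the partition. By monotonicity of $\ell$ and the accuracy of $A$,
$$\sum_{x\in X}p\,q_x\le\frac{K_0|X|}K+\delta p|X|+\beta p|X|\le3\beta p|X|.$$

For fixed $x$ and $t_x$, being uncovered is an event about the output of $M_1$. By the privacy of $M_1$, its probability given that $x$ is not sampled is at most $e^2q_x+6\delta$. Hence the expected number of uncovered records in $X$ is at most $(3e^2+6)\beta|X|\le29\beta|X|$.

Without noise in the counts, the mismatch is at most twice the number of uncovered records. Changing a count by one changes the mismatch by at most one. Accuracy gives $\mathbb E|A(C)|\le(1+\beta)|C|$, so $\mathbb E|V_0|\le2p|X|$. The noise therefore adds at most $4p|X|/\varepsilon\le\beta|X|$ in expectation. The total is below $60\beta|X|$. □

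### 4.2 Generalization of ordered attributes

Let the domain be $\{0,\dots,L\}^d$, and let the publishable values be axis-parallel boxes. Let $g$ be any finite nonnegative cost of boxes that is monotone under inclusion, such as the volume. Put $\rho(x,B)=g(B)$ if $x\in B$, and $\rho(x,B)=\infty$ otherwise. For nonempty $S$, let $\ell(S)$ be the cost of its bounding box. This is the setting of $k$-anonymity by local recoding.

**Proposition 4** *In this setting, for $\delta\le\beta\le1$, there is an $(\varepsilon,\delta)$-differentially private, $(K,60\beta)$-competitive mechanism with*
$$K=\varepsilon^{-1}\,\mathrm{poly}\big(d,\ \log^*L,\ \log(n/\delta),\ 1/\beta\big).$$

Proof. We use the interior point algorithm of [11], with its confidence amplified by taking a median of repeated runs. It takes
$$s=\mathrm{poly}\big(\log^*L,\ 1/\varepsilon',\ \log(1/\delta'),\ \log(1/\beta')\big)$$
numbers from $\{0,\dots,L\}$ and is $(\varepsilon',\delta')$-differentially private under modification of one number. With probability at least $1-\beta'$, it returns a number between their minimum and maximum.

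Take $\varepsilon'=1/(4d)$, $\delta'=\delta/(2d)$ and $\beta'=\beta/(8d)$. Given a data set $C$, apply this algorithm to the $s$ smallest and the $s$ largest values of each attribute, padding with zeros if $|C|<s$. Use the results as the endpoints of a box. Release this box with multiplicity $|C|$ plus geometric noise of privacy parameter $1/2$, truncated at zero. Adding a record modifies at most one number in each of the $2d$ inputs, so this is $(1,\delta)$-differentially private.

Suppose that $|C|\ge2s$. With probability at least $1-\beta/4$, all calls succeed. The box is then contained in the bounding box of $C$ and misses at most $2ds$ records. The expected mismatch is thus at most $4ds+2+\beta|C|/2$. Hence the mechanism is $(k,\beta)$-accurate for $k=\lceil(8ds+4)/\beta\rceil$, and Theorem 2 applies. □

In comparison, the standard guarantee for selecting from the public list of all boxes involves $d\log L$.

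### 4.3 Numerical attributes

We return to centroid release, as in [16]. Let the domain be $\{0,\dots,L\}^d$, and let $\mathrm{SSE}_K(X)$ be the least sum of squared Euclidean errors of a $K$-anonymous microaggregation of $X$.

Fix $0<\eta\le1$, and let $\ell$ be the radius of the smallest enclosing ball. Use the thresholds $0$ and $(1+\eta)^j/2$ for $j=0,1,\dots$, stopping at the first that reaches $L\sqrt d$. Run Algorithm 1 with parameters $(\varepsilon/3,\delta/6)$ and
$$k=\left\lceil9\varepsilon^{-1}\sqrt{d\ln(8/\delta)/\eta}\right\rceil.$$
For each cluster with label $r$, release its size with geometric noise of privacy parameter $\varepsilon/3$, and its centroid with noise $N(0,\sigma_r^2I)$, where
$$\sigma_r=\frac{6r\sqrt{2\ln(8/\delta)}}{k\varepsilon}.$$
The noise is proportional to $r/k$, where the corresponding quantity in [16] is $n\Delta/k^2$.

**Proposition 5** *This release is $(\varepsilon,\delta)$-differentially private. With probability at least $1-\delta$ over the clustering, the following holds for every $K\le|X|$. One can set aside at most $K_0|X|/K$ records, including all unclustered ones, so that the squared distances from the other records to the noisy centroids of their clusters have expected sum at most*
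$$(1+\eta)^3\,\mathrm{SSE}_K(X).$$
*The expectation is over the Gaussian noise. Here $K_0$ is $\varepsilon^{-3}\sqrt{d/\eta}$ times a factor polynomial in $\log(n/\delta)$, $\log(2/\eta)$ and $\log\log(16dL)$.*

Proof. Removing $x$ from a cluster $C$ with label $r$ moves its centroid by $\|x-\mathrm{mean}(C-x)\|/|C|\le2r/k$. If $r=0$, it does not move. The sanitizer thus satisfies the hypothesis of Proposition 3 with $(2\varepsilon/3,\delta/6)$, which proves privacy. The bound on $K_0$ follows from (3).

Assume the event of Theorem 1(c). Let an optimal $K$-anonymous partition have $m\le N/K$ clusters, where $N=|X|$. We may assume that $mK_0<N$. Let $D_1\le\dots\le D_N$ be the distances from the records to their centroids in that partition. Let $b_1\le\dots\le b_N$ be the labels that Algorithm 1 gives to the records, with $\infty$ for unclustered ones.

Fix $i\le N-mK_0$ and put $s=D_{i+mK_0}$. In each optimal cluster, the records within distance $s$ of its centroid form a set $T$ with $\ell(T)\le s$. A nonzero radius is at least $1/2$, so some threshold lies between $\ell(T)$ and $(1+\eta)s$. Together these sets contain at least $i+mK_0$ records. By Theorem 1(c),
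$$b_i\le(1+\eta)D_{i+mK_0}.$$

Keep $N-mK_0$ records by taking whole clusters in order of their labels. From the last cluster used, take only the required number of records, choosing those nearest to its centroid. Within a cluster with label $r$, the mean squared distance to the centroid is at most $r^2$, and this remains true for the kept records. The noise adds $d\sigma_r^2\le\eta r^2$ per record in expectation. The expected total is therefore at most
$$(1+\eta)\sum_{i\le N-mK_0}b_i^2\le(1+\eta)^3\,\mathrm{SSE}_K(X).\qquad\square$$

## 5 A lower bound on the cluster size overhead

Without insensitivity, repeatedly removing a $k$-set of least loss satisfies Theorem 1(c) with $K_0=k$. We now show that insensitivity forces an extra factor of order $\varepsilon^{-1}\log n$, which multiplies $k$.

Let the value of a record be a subset of $\{1,\dots,H\}$, such as a set of purchased items. Call a cluster *lossless* if its records have an item in common. Assigning loss 0 to lossless clusters and loss 1 to the others defines a monotone loss.

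**Theorem 3** *Let $n$ exceed a suitable absolute constant, and suppose that $k\ge14$, $k/\varepsilon\le n^{1/10}$ and $\delta\le n^{-2}$. Put*
$$K=\left\lfloor\frac{k\ln n}{600\,\varepsilon}\right\rfloor,\qquad H=\left\lfloor n^{k/10+2}\right\rfloor.$$
*For every $(\varepsilon,\delta)$-insensitive microaggregation $M$ with minimal cluster size $k$, there is a data set $X$ of $n$ records such that:*

*(i) every set of at least $n/10$ records contains a lossless cluster of size $K$;*

*(ii) the expected number of records in lossless clusters of $M(X)$ is at most $\sqrt n$.*

By (i), nine tenths of $X$ can be covered by disjoint lossless clusters of size $K$. Moreover, Theorem 1(c) with $K_0\le K$ would require $M$ to place nine tenths of the records in lossless clusters with probability $1-\delta$. This contradicts (ii).

Proof. Put $K_1=20K$ and $\gamma=e^{-3\varepsilon}$. The hypotheses give $K_1\le n^{1/5}$ and $\gamma^{K_1}\ge n^{-k/10}$.

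We choose $X$ at random. Independently for each item $h$, draw the set $U_h\subseteq\{1,\dots,n\}$ of records that contain it. Each set of size $c$ has probability proportional to
$$w(c)=(c-1)!\,(\gamma/n)^c\quad\text{for }1\le c\le K_1,$$
and other sizes have probability zero. If $U_h-i$ is nonempty, then
$$\Pr(i\in U_h\mid U_h-i)\le\frac{w(|U_h-i|+1)}{w(|U_h-i|)}\le\frac{\gamma\,|U_h-i|}{n}.\tag{7}$$

*Large lossless clusters are plentiful.* The total weight of the sets of size $c$ is
$$\frac{\gamma^c}{c}\prod_{j<c}(1-j/n)\le1.$$
For $c=K_1$ the product is at least $1/2$. Hence $\Pr(|U_h|=K_1)\ge\gamma^{K_1}/(2K_1^2)$.

Fix a set $B$ of at least $n/10$ indices. Given $|U_h|=K_1$, the variable $|U_h\cap B|$ has mean at least $2K$ and never exceeds $20K$. It is therefore at least $K$ with probability at least $1/20$. So each item occurs in at least $K$ records of $B$ with probability at least $n^{-k/10-2/5}/40$. The probability that no item does is at most $\exp(-n^{8/5}/80)$. A union bound over $B$ shows that (i) holds with probability at least $1/2$.

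*A small cluster has few common items.* Let $\mu(X)$ be the largest number of items common to any $k-1$ records. For a fixed set $S$ of $k-1$ indices,
$$H\Pr(S\subseteq U_h)\le H(K_1/n)^{k-1}\le n^{-0.7k+2.8}\le n^{-k/2}.$$
Consequently $\Pr(\mu\ge q)\le n^{k-qk/2}$ for each integer $q\ge1$. Summing over $q\ge3$ gives
$$\mathbb E\mu\le3.\tag{8}$$

*An insensitive algorithm finds few lossless clusters.* Identify records with their indices. Let $I$ be the set of items $h$ such that $C\subseteq U_h$ for some cluster $C$ of $M(X)$. Put
$$\Phi=\mathbb E\sum_{h\in I}|U_h|=\sum_{i=1}^n\mathbb E|I\cap x_i|,$$
where $x_i$ is the value of record $i$. Then $\Phi$ bounds the expected number of records in lossless clusters.

Let $I_i\supseteq I$ be the set of items $h$ such that $C-i\subseteq U_h$ for some returned cluster $C$. This set is determined by the other records $X_{-i}$ and by the output with record $i$ erased. Since all clusters have at least $k$ records and at most one contains $i$,
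$$|I_i|\le n\,\mu(X_{-i})\le n\,\mu(X),\qquad|I_i\setminus I|\le\mu(X).\tag{9}$$

Given $X_{-i}$, let $x_i'$ be an independent copy of $x_i$. By insensitivity and (1), the outputs obtained with $x_i$ and with $x_i'$ are $(2\varepsilon,6\delta)$-close once record $i$ is erased. Apply this, for fixed $X_{-i},x_i,x_i'$, to the function $|I_i\cap x_i|$ of the erased output, which is bounded by (9). Averaging, and exchanging the roles of $x_i$ and $x_i'$, gives
$$\mathbb E|I_i\cap x_i|\le e^{2\varepsilon}\,\mathbb E|I_i\cap x_i'|+6\delta n\,\mathbb E\mu,$$
where $I_i$ on both sides comes from the run on $X$.

Given $X_{-i}$, the copy $x_i'$ is independent of that run. Also, $U_h-i$ is nonempty for $h\in I_i$. By (7), (8) and (9),
$$\mathbb E|I_i\cap x_i'|\le\frac\gamma n\,\mathbb E\sum_{h\in I_i}|U_h|\le\frac\gamma n(\Phi+3K_1).$$
Summing over $i$ and using $\delta\le n^{-2}$, we get
$$\Phi\le e^{-\varepsilon}(\Phi+3K_1)+18.$$
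Since $1-e^{-\varepsilon}\ge\varepsilon/2$, for large $n$ this gives
$$\Phi\le\frac2\varepsilon(3K_1+18)\le42\,n^{3/10}\le\frac{\sqrt n}2.$$
Conditioning on (i) at most doubles this expectation. Hence some data set satisfies both (i) and (ii). □

## 6 Conclusions

We have shown that randomized insensitive microaggregation can match the homogeneity of any $K$-anonymous partition, for every monotone loss, on all but a fraction $K_0/K$ of the records. Its price is an overhead in cluster size. For fixed $\varepsilon$ this overhead is polylogarithmic in $n/\delta$, and for some losses a factor $\log n$ cannot be avoided. It follows that, computation aside, approximate differential privacy can compete with $K$-anonymity in every setting where one cluster can be released accurately. Finding the clusters costs only polylogarithmic factors in $K$, for fixed privacy and mismatch levels.

Two questions remain open:

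- Can the factor $\varepsilon^{-1}\log(1/\delta)$ between Theorems 1 and 3 be removed? Theorem 2 already has linear dependence on $1/\varepsilon$, but it clusters only a sample of the records.
- For which losses of practical interest can the draw (2), or another draw with the properties in Propositions 1 and 2, be performed in polynomial time?
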